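# Approximating Optimal Attacks against Random-Walk-based Anomaly Detection: A Square-Root Ratio That Is Tight under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-Walk-based Anomaly Detection (RWAD) flags nodes of low PageRank. An attacker can respond by flipping edges or by changing the features from which the graph is built. We study how well the total PageRank of a target set can be maximized in polynomial time, under uniform restart with rate $\alpha\le 1/2$. For unweighted undirected graphs and $1\le C\le1/\alpha$, we give an attack that uses $CK$ flips and obtains an $\Omega(\sqrt{\alpha C})$ fraction of the best score achievable with $K$ flips, provided that $K$ is at least twice the combined degree of some target and one other node. In particular, it is an $O(1/\sqrt\alpha)$-approximation with no extra budget. For fixed $\alpha$, the condition on $K$ can be dropped whenever $C$ is bounded away from 1. Under the Small-Set Expansion Hypothesis, this trade-off is optimal up to a constant factor for every $\alpha$ and $C$ in the stated ranges. In contrast, on cosine proximity graphs of unbounded dimension, the feature-space attack is NP-hard to approximate within $n^{1-\delta}$, even with one target and any constant multiple of the budget.

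**Index Terms:** Graph-based anomaly detection; Random walk; Poisoning attack; Approximation algorithms; Small-set expansion.

## I. Introduction

Random walks are a standard way to measure how well an entity is connected to the rest of a data set, and RWAD systems report poorly connected entities as anomalies [2]. In fraud and intrusion detection, those entities can often alter the data. An analyst therefore needs to know what the strongest attack within a given budget can achieve.

Lai et al. [1] identified two attack surfaces. A *graph-space* attacker adds and deletes edges. A *feature-space* attacker moves the data points that define the graph. They proved NP-hardness of a decision problem with prescribed sets of editable edges, and they designed gradient-based attacks that raise the total score of the targets. Their work does not say how far any efficient attack is from the best one. Without such a guarantee, the failure of an attack says little about the safety of the detector.

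The usual tools for proving guarantees do not apply directly. In an undirected graph, a new edge can lower the score of its own endpoint [8]. Deletions also complement one another, since removing a whole cut may achieve much more than removing most of it.

Our approach rests on two limits that constrain every attack: the amount of probability mass that reaches the flipped edges, and the amount that the targets behind those edges can hold. We construct two kinds of attack whose values, multiplied together, control the product of these limits. Taking a geometric mean yields a square root of $\alpha$.

All results concern the total score of the targets under uniform restart with $\alpha\le1/2$. The graph-space results concern unweighted undirected graphs in which any pair of nodes may be flipped. The contributions are as follows.

- **An attack with a guarantee.** For $1\le C\le 1/\alpha$, we use $CK$ flips to approximate the best $K$-flip attack within $O(1/\sqrt{\alpha C})$. This requires either that $K$ is at least twice the combined degree of a target and another node, or that $\alpha$ is fixed and $C$ is bounded away from 1 (Theorem 3).
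- **A matching lower bound.** Under the Small-Set Expansion Hypothesis, this ratio is optimal up to a constant factor along the whole trade-off (Theorem 1).
- **A certificate.** On every instance, an explicit formula bounds the gain of all $K$-flip attacks and gives an $O(1/\alpha)$-approximation with exactly the allowed budget (Theorem 2).
- **A separation of the two spaces.** For fixed $\alpha$, the graph-space attack thus has a constant-factor approximation. With cosine similarity in unbounded dimension, the feature-space attack is NP-hard to approximate within $n^{1-\delta}$ (Theorem 4).

**Road Map:** Earlier work (II) ⇒ The detector (III) ⇒ The attack problems (IV) ⇒ Graph-space lower bound (V) ⇒ Graph-space algorithms (VI) ⇒ Feature-space lower bound (VII) ⇒ Conclusion (VIII).

## II. Related Works

### A. PageRank optimization

In directed graphs, optimizing PageRank over optional links is polynomial when there is no global budget [3]. Robustness certificates handle a global budget by relaxation [4].

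The closest approximation result is that of Olsen, Viglas and Zvedeniouk [5]. They add $K$ directed links to one target and obtain the ratio $\frac{e}{e-1}\cdot\frac1{1-(1-\alpha)^2}=\Theta(1/\alpha)$. We borrow their idea of greedily maximizing a reaching probability.

More recently, Gupta et al. [6] proved hardness of matching prescribed scores by directed insertions. Gionis, Mazzetto and Sarpe [7] optimized a one-step escape probability under insertions. We know of no earlier constant-factor guarantee for the undirected problem with insertions and deletions.

Degree-based bounds on undirected PageRank and its sensitivity appear in [9], [10], and Theorem 2 uses the same reversibility principle. Lemma 6 combines a Cheeger-type sweep, as in [11], with the cut clustering of Flake, Tarjan and Tsioutsiouliklis [12].

### B. Attacks through features

Lai et al. [1] regard feature attacks as special cases of their graph problem. Hardness does not automatically pass to special cases, so a separate argument is needed. Poisoning nearest-neighbor classifiers is known to be NP-hard [13]. Our reduction uses the classical idea of encoding Boolean choices as the longest vectors in a polytope [14].

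## III. Random-Walk-based Anomaly Detection

### A. The target model

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and adjacency matrix $W$. Let $\alpha\in(0,1/2]$ be rational, and put
$$\beta=1-\alpha,\quad d_v=\max(1,\deg v),\quad D=\operatorname{diag}(d),\quad P=D^{-1}W,\quad M=D-\beta W.$$
The score vector solves $s=\frac\alpha n\mathbf 1+\beta P^\top s$, and the anomaly score of $v$ is $1-s(v)$. This is the *ProxGraphRW* score of [1]. As there, isolated nodes have no outgoing transitions.

Given a set $\mathcal T$ of $\tau\ge1$ targets, define
$$R(G)=n\sum_{t\in\mathcal T}s(t),\quad x=\alpha M^{-1}\mathbf 1,\quad h=\alpha M^{-1}D\mathbf 1_{\mathcal T},\quad a=W\mathbf 1_{\mathcal T}.$$
Then $ns=Dx$ and $h=\alpha\mathbf 1_{\mathcal T}+\beta Ph$. By symmetry of $M$,
$$R(G)=\mathbf 1^\top h=\alpha\tau+\beta a^\top x. \tag{1}$$
Thus $h_v$ is the contribution of $v$ to the targets. Its maximum $\eta(G)$ lies in $[\alpha,1]$ and is attained at a target.

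### B. Basic properties

Inequalities between vectors or matrices are entrywise. Every matrix that we invert has nonpositive off-diagonal entries and positive row sums. Such matrices have nonnegative inverses, and inversion reverses their order. We also have
$$M\mathbf 1\ge\alpha d,\qquad f^\top Mf'=\beta\sum_{uv\in E}(f_u-f_v)(f'_u-f'_v)+\sum_v(M\mathbf 1)_vf_vf'_v. \tag{2}$$
For $f\ge0$ and $S=\{f>\lambda\}$, summing rows gives
$$\alpha\sum_{v\in S}d_vf_v+\beta\sum_{\substack{uv\in E\\ u\in S,\ v\notin S}}(f_u-f_v)\le\sum_{v\in S}(Mf)_v. \tag{3}$$

We write $\operatorname{vol}(S)$ for the degree sum of $S$, $\operatorname{cut}(S)$ for its number of boundary edges, and $|k|$ for the sum of a nonnegative vector. Primes on graph quantities refer to an attacked graph $G'$.

## IV. Problem Statements

### A. System and threat model

As in [1], the attacker knows the data and the detector. In the graph space, one unit of budget *flips* a pair of nodes, that is, adds or deletes an edge. In the feature space, it replaces the feature vector of a non-target node.

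### B. Problem definition

The attacks of [1] minimize the sum of the targets' anomaly scores, which equals $\tau-R/n$. They therefore maximize $R$. As in [5], we measure approximation by the resulting score.

**Definition 1.** Let $\mathrm{OPT}_K$ be the best value of $R$ attainable with budget $K\ge1$. A *$(C,\rho)$-approximation* spends at most $CK$ and attains at least $\mathrm{OPT}_K/\rho$.

Such an algorithm also certifies that no attack of budget $K$ exceeds $\rho$ times the value found.

Some results use the budget condition
$$K\ge2(\deg t+\deg u)\quad\text{for some }t\in\mathcal T\text{ and }u\ne t. \tag{$\star$}$$
It holds if there are at least two targets and $K$ is at least four times their mean degree. For example, the rule used in [1], with 20 targets and a budget proportional to their total degree, meets it at every proportion from 20% upward.

## V. Complexity Analysis

Table I collects the bounds.

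**Table I. Approximation ratios for $\alpha\le1/2$. In the graph space, $C\le1/\alpha$.**

| Attack | Achievable | Hard |
|---|---|---|
| Graph space, $(\star)$, $C\ge1$ | $O(1/\sqrt{\alpha C})$ | $\Omega(1/\sqrt{\alpha C})$, under SSEH |
| Graph space, $C\ge1+\gamma$, fixed $\alpha,\gamma$ | $O_\gamma(1/\sqrt{\alpha C})$ | $\Omega(1/\sqrt{\alpha C})$, under SSEH |
| Graph space, $C=1$, all instances | $O(1/\alpha)$ | $\Omega(1/\sqrt\alpha)$, under SSEH |
| Feature space, unbounded dimension, fixed $\alpha,C$ | $n/\alpha$ | $n^{1-\delta}$, unless P = NP |

The *Small-Set Expansion Hypothesis* (SSEH) [15] states that for every $\zeta>0$ there is $\delta_0>0$ for which the following cases are NP-hard to distinguish. The input is a simple $\Delta$-regular graph $H$ on $n_H$ nodes, and $q=\delta_0n_H$.

- **Yes:** some set of $q$ nodes has at most $\zeta\Delta q$ boundary edges.
- **No:** every set of $q$ nodes has at least $(1-\zeta)\Delta q$ boundary edges.

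**Theorem 1.** *Assume SSEH. There is an absolute constant $c_0>0$ such that, for all fixed rational $\alpha\le1/2$ and $C\in[1,1/\alpha]$, computing a $(C,c_0/\sqrt{\alpha C})$-approximation in the graph space is NP-hard. This holds even on instances satisfying $(\star)$.*

*Proof.* Put
$$\theta=\sqrt{\alpha/C}\ge\alpha,\qquad \sigma=\sqrt{\alpha C}=C\theta=\alpha/\theta,\qquad \zeta=\min\{\theta/2,\ \sigma/(625C^2)\}.$$
Take an SSEH instance with this $\zeta$ and with $q$ sufficiently large.

In the No case, every $q$-set spans at most $\zeta\Delta q/2$ edges. By padding or averaging over $q$-subsets,
$$\text{every set of at most }25Cq\text{ nodes spans at most }\sigma\Delta q\text{ edges}. \tag{4}$$

We may assume $1/\theta\le\Delta\le\alpha q$. Indeed, some $q$-set always spans at least $(q-1)/2$ edges, so the No case forces $\Delta\ge1/(2\zeta)$. If $\Delta>\alpha q$, then $H$ has degree $\Omega(n_H)$ and $q=\Omega(n_H)$. Densest $q$-subgraph has a polynomial-time approximation scheme on such instances [16], which distinguishes the two cases.

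Let $\ell=\lceil\theta\Delta\rceil\le\min(\Delta,2\theta\Delta)$. The graph $G$ consists of:

- the graph $H$;
- a separate clique $\mathcal T$ of $\tau=\lceil\sqrt{q\Delta}\rceil+1$ targets;
- a large clique $Z$, with each node of $H$ joined to $\ell$ nodes of $Z$.

Set $K=3\ell q$, so that $CK\le6\sigma\Delta q$. Choose $|Z|$ of polynomial size such that
$$0<\frac{1+n_H+\tau}{\alpha(|Z|-1-CK)}\le\frac{8\alpha}\ell. \tag{5}$$
Since $\tau\le\sqrt\alpha\,q+2$, for large $q$ we have $\tau\le q$, $\tau=O(\sigma q)$, and $(\star)$.

*Yes case.* Let $S$ be the promised set. Delete its at most $2\ell q$ boundary edges in $G$. Join each node of $S$ to $\ell$ targets, taking the targets cyclically.

A step from $S$ now enters $\mathcal T$ with probability at least $\theta/2$. Each target receives at most $2\ell q/\tau$ new edges, so a step from $\mathcal T$ enters $S$ with probability at most $4\theta$.

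Let $u=\min_Sh'$ and $w=\min_{\mathcal T}h'$. If $u\ge w$, then $w\ge\alpha+\beta w$, and both equal 1. Otherwise,
$$u\ge\beta\big(u+\tfrac\theta2(w-u)\big),\qquad w\ge\alpha+\beta\big(w-4\theta(w-u)\big).$$
The first inequality gives $w-u\le2\alpha u/(\beta\theta)\le4u$. The second then gives $w\ge1-8u$. Hence $u\ge1/13$, and $\mathrm{OPT}_K\ge q/13$.

*No case.* Let $G'$ result from at most $CK$ flips, and put $\lambda=16\alpha/\ell$. By (2), $x'\le\mathbf 1$. At a node $z$ maximizing $x'$ on $Z$,
$$d'_zx'_z\le\alpha+\beta(d'_zx'_z+n_H+\tau).$$
Thus (5) gives $x'\le\lambda/2$ on $Z$.

Let $S_1=\{x'>\lambda\}$, $S_2=\{x'>2\lambda\}$ and $I=S_1\cap V(H)$. For $i=1,2$, (3) gives
$$\sum_{v\in S_i}d'_vx'_v+\frac1{2\alpha}\sum_{\substack{uv\in E'\\u\in S_i,\ v\notin S_i}}(x'_u-x'_v)\le|S_i|. \tag{6}$$
At most $12Cq$ nodes meet $\ell/2$ or more flips. Every other node of $I$ keeps at least $\ell/2$ edges to $Z$, and so contributes at least 2 to the boundary term for $S_1$. Therefore $2(|I|-12Cq)\le|I|+\tau$, and $|I|\le25Cq$.

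Call a node of $I$ *exceptional* if it has fewer than $\Delta/2$ neighbors outside $S_1$ in $G'$. More than half of its $H$-edges lie inside $I$ or were flipped. By (4), there are at most $28\sigma q$ exceptional nodes.

Every other node of $I\cap S_2$ contributes at least $\Delta\lambda/(4\alpha)\ge1$ to the boundary term for $S_2$. Hence (6) gives $\sum_{S_2}d'_vx'_v\le\tau+28\sigma q$. Adding the targets outside $S_2$,
$$R(G')\le\tau+28\sigma q+2\lambda(\tau^2+2CK)=O(\sigma q).$$
An approximation with ratio $c_0/\sigma$ therefore distinguishes the cases when $c_0$ is small enough. ∎

## VI. Graph-Space Attacks with Guarantees

### A. The star attack

Order the nodes by increasing degree. For an integer $B\ge1$, let $U(B)$ be the longest prefix with $\sum(\deg u+1)\le B$, and put $m(B)=|U(B)|+1$. By maximality,
$$d_v>\frac{B}{2m(B)}\qquad\text{for }v\notin U(B). \tag{7}$$

**Lemma 1.** *For any graph $H$ and node set $U$, one can efficiently attain $R\ge\eta(H)(|U|+1)/6$ with at most $\sum_{u\in U}(\deg_Hu+1)$ flips.*

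*Proof.* Let $h_t=\eta=\eta(H)$ and $U_0=\{u\in U:h_u<\eta/2\}$. Doing nothing gives $R\ge\frac\eta2(|U\setminus U_0|+1)$.

Alternatively, delete all edges at $U_0$ and join each node of $U_0$ to $t$. In $H$, the vector $\varphi=(h-\eta/2)_+$ satisfies
$$\varphi\le\alpha\mathbf 1_{\mathcal T}+\beta P\varphi.$$
The deletions preserve this inequality, because $\varphi$ vanishes on $U_0$.

After the insertions, raise $\varphi$ on $U_0$ to $\beta\eta/2$. The inequality holds at the new leaves. It also holds at $t$, since $\eta/2\le\alpha+\beta^2\eta/2$ and the new neighbor average is a convex combination of the previous one and $\beta\eta/2$.

The new vector $h$ therefore dominates $\varphi$, which gives $R\ge\eta|U_0|/4$. Take the better of the two options. ∎

For an attacked graph $G'$, let $k_v$ count the flips at $v$. Comparing the uniform distributions on the old and new neighborhoods gives, for $f\ge0$,
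$$((P'-P)f)_v\le\|f\|_\infty\min\Big\{1,\frac{k_v}{\max(d_v,d'_v)}\Big\}. \tag{8}$$

**Theorem 2.** *On every graph-space instance with $\alpha\le1/2$,*
$$\max\{R(G),\ \eta(G)m(K)/6\}\le\mathrm{OPT}_K\le R(G)+9\eta(G)m(K)/\alpha.$$
*The star attack attains at least the lower bound, so it is a $(1,1+54/\alpha)$-approximation.*

*Proof.* Lemma 1 gives the lower bound. For the upper bound, put $q_v=\min(1,k_v/d'_v)$ and $f=\alpha M'^{-1}D'q$, so that $0\le f\le\mathbf 1$. By (8),
$$h'-h=(I-\beta P')^{-1}\beta(P'-P)h\le\eta(G)f/\alpha.$$
By (2), $d'^\top f\le d'^\top q\le2K$. Since $d\le d'+k$, we get $d^\top f\le4K$. Now (7) gives $\mathbf 1^\top f\le9m(K)$. ∎

The certificate depends on the nodes of lowest degree. This agrees with the preference for such nodes observed experimentally in [1].

### B. Choosing where to attach new edges

To improve the ratio, we move mass through new edges without isolating the nodes that supply it. We first model the endpoints of these edges as absorbing *ports*. For nonnegative vectors $k$ and $b$, define
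$$N_k=M+\operatorname{diag}(k),\qquad g_k=N_k^{-1}k,\qquad F_b(k)=b^\top g_k.$$

Consider the continuous-time walk that crosses each edge at rate $\beta$ and dies at $v$ at rate $(M\mathbf 1)_v$. Let $\xi_v$ be its total time at $v$. A first-step calculation gives
$$g_k(u)=1-\mathbb E_u\exp\Big(-\sum_vk_v\xi_v\Big).$$
Consequently $0\le g_k\le\mathbf 1$. Moreover, $F_b$ is nondecreasing and concave, vanishes at 0, and has marginal gains that are nonincreasing in $k$. With $y=N_k^{-1}b$, the Sherman–Morrison formula gives
$$F_b(k+e_v)-F_b(k)=\frac{y_v(1-g_k(v))}{1+(N_k^{-1})_{vv}}. \tag{9}$$

Parallel edges are forbidden, so we must limit the number of ports at each node. Fix an integer $L\ge1$. For an integer cap $c\ge1$, the procedure $\mathrm{Greedy}(b,c)$ starts at $k=0$ and makes $L$ unit increments. Each increment maximizes $F_b$ among coordinates below $c$. The procedure stops early if no such coordinate remains.

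The next lemma shows that the cap costs little.

**Lemma 2.** *Let $k=\mathrm{Greedy}(b,c)$. Every nonnegative integer vector $j$ satisfies*
$$F_b(j)\le(2+8|j|/L)F_b(k)+|j|\,\mathcal E,$$
*where one may take (i) $\mathcal E=0$ if $j\le c\mathbf 1$; (ii) $\mathcal E=\max_vb_v/c$ in all cases; or (iii) $\mathcal E=\max_vb_v/d_v$ if $L\le c^2$.*

*Proof.* Put $\lambda=F_b(k)/L$, $g=g_k$, $N=N_k$ and $Z=\{v:k_v=c\}$. Outside $Z$, every unit increment gains at most $\lambda$.

Let $j^1$ be the restriction of $j$ to $V\setminus Z$. Let $j^2$ equal $(j-c)_+$ on $Z$ and 0 elsewhere. Then
$$F_b(j)\le F_b(k+j^2)+\lambda|j^1|,$$
which proves (i).

Let $\Gamma=\{g\ge1/2\}$. Let $\tilde y$ vanish on $\Gamma$ and solve $N\tilde y=b$ outside $\Gamma$. Then $0\le\tilde y\le N^{-1}b$.

The vector $\psi=g_{k+j^2}-2g$ satisfies $N\psi\le j^2$ and is nonpositive on $\Gamma$. Inverting the principal submatrix of $N$ on $V\setminus\Gamma$ gives $b^\top\psi\le\tilde y^\top j^2$. Thus
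$$F_b(k+j^2)\le2F_b(k)+|j^2|\max_Z\tilde y.$$
It remains to show that $\tilde y\le8\lambda+\mathcal E$ on $Z$.

Suppose $w\notin Z$ has a neighbor $v\in Z$. By (2), every vector $f$ satisfies
$$f^\top Nf\ge\tfrac12(f_w-f_v)^2+f_v^2\ge f_w^2/3.$$
Hence $(N^{-1})_{ww}\le3$. Either $w\in\Gamma$, or (9) applies with $1-g_w>1/2$. In both cases $\tilde y_w\le8\lambda$.

Now let $v$ maximize $\tilde y$ on $Z$, and suppose $\tilde y_v>8\lambda$. No neighbor has a larger value, so $(d_v+c)\tilde y_v\le b_v+d_v\tilde y_v$. This proves (ii). We also have
$$(d_v+c)\tilde y_v\le b_v+8\lambda d_v+|Z|\tilde y_v.$$
If $L\le c^2$, then $|Z|\le L/c\le c$, which proves (iii). ∎

### C. Turning ports into edges

**Lemma 3 (direct attack).** *Given an integer vector $0\le k\le\tau\mathbf 1$, one can efficiently add at most $|k|$ edges and attain $R\ge\alpha F_{\mathbf 1}(k)/4$.*

*Proof.* Join each non-target $v$ to $(k_v-a_v)_+$ further targets, and call the result $H$. Let $\psi$ equal 1 on $\mathcal T$ and $g_k/4$ elsewhere. For a non-target $v$,
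$$d_v^H\psi_v\le\frac{(d_v+k_v)g_k(v)}4\le\frac{k_v+a_v}4+\beta\sum_{w\sim v,\ w\notin\mathcal T}\psi_w\le\beta(W^H\psi)_v.$$
Thus $\alpha\psi\le\alpha\mathbf 1_{\mathcal T}+\beta P^H(\alpha\psi)$ everywhere, and $h^H\ge\alpha\psi\ge\alpha g_k/4$. ∎

**Lemma 4 (link attack).** *Given a positive integer $r\le n$ and an integer vector $0\le k\le r\mathbf 1$ with $|k|\le r^2$, one can efficiently add at most $r^2$ edges and attain*
$$R=\Omega\big(\alpha F_{\mathbf 1}(k)F_a(k)/r^2\big).$$

*Proof.* Put $N=N_{2k}$, $y=N^{-1}\mathbf 1$, $z=N^{-1}a$, and
$$Q=\sum_{u,v}\frac{k_uk_v}{r^2}z_uy_v\ge\frac{F_{\mathbf 1}(k)F_a(k)}{4r^2}.$$
Split this sum into $Q_{\rm new}$, $Q_{\rm diag}$ and $Q_{\rm old}$, according to whether $u,v$ are distinct and nonadjacent, equal, or adjacent. Let $\bar R=a^\top M^{-1}\mathbf 1$. By (1), $\bar R\le2R(G)/\alpha$.

*Nonadjacent pairs.* Fill an $r\times r$ grid row by row, giving $k_v$ consecutive cells to each node $v$. Each node occupies at most two rows. For a shift $(p,p')\in\mathbb Z_r^2$, map cell $(i,j)$ to $(j+p,i+p')$.

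Let $\Pi_{uv}$ count the cells of $u$ mapped to cells of $v$. Exactly one cell of each row goes to each row, so $\Pi_{uv}\le4$. The average of $\Pi$ over all shifts is $kk^\top/r^2$.

Add every missing edge $uv$ with $u\ne v$ and $\Pi_{uv}>0$. Call the result $H$, and let $W_+$ be the adjacency matrix of the added edges. Node $v$ gains at most $2k_v$ edges, so
$$(M^H)^{-1}\ge(N-\beta W_+)^{-1}\ge\beta N^{-1}W_+N^{-1}.$$
By (1), the best shift has $R(H)\ge\alpha\beta^2Q_{\rm new}/4$.

*Equal pairs.* The resolvent identity gives $M^{-1}\ge N^{-1}\operatorname{diag}(2k)N^{-1}$. Hence $Q_{\rm diag}\le\bar R$.

*Adjacent pairs.* Let $Y_{uv}=W_{uv}k_uk_v/(2r^2)$. Since $0\le Y\le\beta W$, we have $0\le(N+Y)^{-1}\le N^{-1}$. Applying the resolvent identity twice gives
$$0\le(N+Y)^{-1}\le N^{-1}-N^{-1}YN^{-1}+N^{-1}YN^{-1}YN^{-1}.$$
Also $Y\le kk^\top/(2r^2)$ and $k^\top N^{-1}k=k^\top g_{2k}/2\le r^2/2$. Multiplying the display by $a^\top$ and $\mathbf 1$ therefore gives $0\le\bar R-Q_{\rm old}/2+Q/8$.

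Altogether, $\frac34Q\le Q_{\rm new}+3\bar R$. The better of $G$ and the best $H$ has score $\Omega(\alpha Q)$. ∎

### D. The combined attack

**Theorem 3.** *Let $\alpha\le1/2$ and $1\le C\le1/\alpha$. The graph-space attack has the following deterministic approximations.*

*(a) On instances satisfying $(\star)$, a $(C,O(1/\sqrt{\alpha C}))$-approximation in polynomial time, with an absolute constant in the ratio.*

*(b) On all instances, if $C\ge1+\gamma$ with $\gamma>0$, a $(C,O_\gamma(1/\sqrt{\alpha C}))$-approximation in time polynomial for fixed $\alpha$ and $\gamma$.*

Set $B=\lfloor CK/3\rfloor$ in case (a) and $B=\lfloor(C-1)K/9\rfloor$ in case (b). We may assume $K\le\binom n2$.

Bounded budgets are handled by exhaustive search. In case (a) we may thus assume $K\ge18$. In case (b) we may assume that $K$ exceeds a constant depending on $\alpha$ and $\gamma$, chosen so that
$$B\ge4\quad\text{and}\quad 1+10K/(\alpha B)\le B. \tag{10}$$

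From now on, $\lesssim$ and $\asymp$ hide absolute constants in case (a), and constants depending only on $\gamma$ in case (b). Put
$$U=U(B),\qquad m=m(B),\qquad\kappa=\big\lfloor\tfrac12\sqrt{\min(B,K)}\big\rfloor,\qquad L=\kappa^2.$$
Then $B\asymp CK$ and $L\asymp K$.

**Algorithm 1: Graph-space attack.**

1. Apply Lemma 1, with the set $U$, to each of the following graphs:
   - $G$ itself;
   - each *pair graph*, obtained by isolating a target and another node and then joining them;
   - each *cluster graph*, obtained by deleting the boundary of $S_{t,i}$, for $t\in\mathcal T$ and $1\le i\le n^2$. Here $S_{t,i}$ is the smallest minimizer of $\operatorname{cut}(S)+(B/i)\operatorname{vol}(S)$ over sets containing $t$. It is found by one minimum-cut computation.
2. Compute $k^{\rm s}=\mathrm{Greedy}(\mathbf 1_{V\setminus U},\kappa)$ and $k^{\rm t}=\mathrm{Greedy}(a,\kappa)$. Apply Lemma 4 to $k^{\rm s}+k^{\rm t}$ with $r=2\kappa$.
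3. Truncate the entries of $k^{\rm s}$, and of $\mathrm{Greedy}(\mathbf 1,c)$ for each $1\le c\le4K$, at $\tau$. Apply Lemma 3 to each resulting vector.
4. Return the best of $G$ and all candidates that use at most $CK$ flips.

Steps 2 and 3 start from $G$ and use at most $K$ flips. The application of Lemma 1 in Step 1 uses at most $B+2$ flips.

Let $A$ be the returned score and let $\eta=\eta(G)$. Then $A\ge R(G)$ and $A\ge\eta m/6$.

Fix an optimal $K$-flip graph $G'$, with flip counts $k$. Let $j_v$ count its added edges from $v$ to targets. Thus $j\le k$, $j\le\tau\mathbf 1$ and $|k|\le2K$. Define
$$g=g_k,\qquad\eta'=\eta(G'),\qquad\mu=\mathbf 1^\top g,\qquad\nu=(a+j)^\top g.$$
Here $\mu$ measures the mass that reaches the flips, and $\nu$ measures the capacity of the targets behind them.

**Lemma 5.** *The following inequalities hold:*
$$h'\le h+2\eta'g,\quad\text{and hence}\quad R(G')\le A+2\eta'\mu; \tag{11}$$
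$$R(G')\lesssim A+\eta'm+m\nu/B; \tag{12}$$
$$\alpha\mu\nu\lesssim KA. \tag{13}$$

*Proof of (11).* By (8), $M(h'-h)=\beta D(P'-P)h'\le\eta'k$. Hence $N_k(h'-h)\le2\eta'k$.

*Proof of (12).* Let $X=U\cup\{v:k_v>d_v/2\}$. By (7), $|X|\le m+8Km/B\lesssim m$. Outside $X$ we have $d'_v\ge1/p$, where $p=4m/B$.

By (2), the vector $y=\alpha M'^{-1}\mathbf 1_{V\setminus X}$ is at most $p\mathbf 1$. Each flip at $v$ contributes at most $p$ to $((M-M')y)_v$. Thus $N_ky\le\alpha\mathbf 1+2pk$, and
$$y\le\alpha N_k^{-1}\mathbf 1+2pg.$$
Using symmetry of $M'$, then (1) and $N_k^{-1}\le N_j^{-1}\le M^{-1}$,
$$\begin{aligned}R(G')&=\sum_{v\in X}h'_v+\sum_{t\in\mathcal T}d'_ty_t\\&\le\eta'|X|+\alpha\tau+\beta(a+j)^\top y\\&\le\eta'|X|+R(G)+\alpha F_{\mathbf 1}(j)+2p\nu.\end{aligned}$$
Lemma 2(i) with cap $\min(\tau,4K)$, followed by Lemma 3, gives $\alpha F_{\mathbf 1}(j)\lesssim A$.

*Proof of (13).* First suppose $\mu\le(2+8K/B)m$. The identity $h=\alpha\mathbf 1_{\mathcal T}+\alpha\beta M^{-1}a$ gives
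$$\alpha a^\top g\le\alpha k^\top M^{-1}a\le4K\eta.$$
Also $\alpha j^\top g\le2K\eta$. Therefore $\alpha\mu\nu\lesssim K\eta m\lesssim KA$.

Now suppose $\mu>(2+8K/B)m$. Lemma 2(iii) and (7) give
$$\mu-m\le F_{\mathbf 1_{V\setminus U}}(k)\le(2+16K/L)F_{\mathbf 1}(k^{\rm s})+4Km/B.$$
Thus $F_{\mathbf 1}(k^{\rm s})\gtrsim\mu$. For $c=\lceil4K/\mu\rceil\le4K$, Lemma 2(ii) likewise gives $F_{\mathbf 1}(\mathrm{Greedy}(\mathbf 1,c))\gtrsim\mu$.

By monotonicity and concavity, truncating a vector with cap $c$ at $\tau$ retains at least a $\min(1,\tau/c)$ fraction of its value. Step 3 therefore guarantees
$$A\gtrsim\alpha\mu\min(1,\tau/\kappa),\qquad A\gtrsim\alpha\mu\min(1,\tau\mu/K).$$
Step 2 guarantees $A\gtrsim\alpha\mu F_a(k^{\rm t})/K$.

Since $a\le d$ and $a\le\tau\mathbf 1$, parts (ii) and (iii) of Lemma 2 give
$$a^\top g\lesssim F_a(k^{\rm t})+K\min(1,\tau/\kappa).$$
Finally, $j^\top g\le\min(2K,\tau\mu)$. Multiplying these last two bounds by $\alpha\mu$ and using the three guarantees proves (13). ∎

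We will also need a graph whose value of $\eta$ is comparable to $\eta'$. Under $(\star)$, a pair graph provides one. The next lemma handles general instances.

**Lemma 6.** *In case (b), suppose $\eta'\ge16\eta$ and $\eta'B\ge36\sqrt\alpha\,\nu$. Then some pair graph or cluster graph $H$ uses at most $K+5B+1$ flips and has $\eta(H)\gtrsim\eta'$.*

*Proof.* Let $S_\lambda=\{h'>\lambda\}$ for $\lambda\ge\eta'/2$. Since $\alpha\le\eta\le\eta'/16$, these sets contain no isolated node of $G'$. By (3),
$$\operatorname{vol}'(S_\lambda)\le2\operatorname{vol}'(S_\lambda\cap\mathcal T)/\eta'. \tag{14}$$
A target $t\in S_{\eta'/2}$ has $(P'h')_t\ge7\eta'/16$, so (11) gives $(P'g)_t\ge3/16$. Multiplying by $d'_t$ and summing gives
$$\omega:=\operatorname{vol}'(S_{\eta'/2}\cap\mathcal T)\le6\nu.$$

Put $f=(h'-\eta'/2)_+$. By (2),
$$\beta\sum_{uv\in E'}(f_u-f_v)^2\le f^\top M'h'\le\alpha\eta'\omega/2.$$
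Cauchy–Schwarz and (14) now give
$$\int_{\eta'/2}^{\eta'}\operatorname{cut}'(S_\lambda)\,d\lambda=\sum_{uv\in E'}|f_u-f_v|\le\sqrt{2\alpha}\,\omega.$$
Hence some $S^*=S_\lambda$ with $\lambda\le3\eta'/4$ has $\operatorname{cut}'(S^*)\le B$, and so $\operatorname{cut}(S^*)\le K+B$.

This set contains a target maximizing $h'$. It also contains a second node, because that target's neighbor average is at least $\eta'-\alpha>3\eta'/4$.

*Case 1: some target $t_0$ has degree below $K+4B$.* Every pair graph $H$ has $\eta(H)\ge1/(1+\beta)\ge1/2$, so it suffices to find an affordable pair. If another node has degree at most $B$, pair it with $t_0$.

Otherwise, all nodes except possibly $t_0$ have degree above $B$. By (11), $g\ge1/5$ on $S^*$. By (2), $\alpha d^\top g\le|k|\le2K$. Thus (10) gives
$$|S^*|\le1+10K/(\alpha B)\le B.$$
A target and another node in $S^*$ then have degree sum at most $\operatorname{cut}(S^*)+2|S^*|\le K+3B$.

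*Case 2: every target has degree at least $K+4B$.* Volumes in $G$ and $G'$ differ by at most $2K$. Therefore (14) implies
$$\operatorname{vol}(S^*)\le8\operatorname{vol}(S^*\cap\mathcal T)/\eta'.$$
Take $i=\operatorname{vol}(S^*)$ and $\Phi(S)=\operatorname{cut}(S)+(B/i)\operatorname{vol}(S)$. Consider the clusters $X_t=S_{t,i}$ for $t\in S^*\cap\mathcal T$. Each has $\Phi(X_t)\le\Phi(S^*)\le K+2B$.

By submodularity, adjoining $X_t$ to a set containing $t$ cannot increase $\Phi$. Starting from $S^*$ and adjoining all the clusters shows that their union has volume at most $(K+2B)i/B\lesssim i$.

The clusters are nested or disjoint, as in [12]. If $u\in X_t$, submodularity and minimality give $X_u\subseteq X_t$. If neither cluster contains the other's root, then
$$\Phi(X_t\setminus X_u)+\Phi(X_u\setminus X_t)\le\Phi(X_t)+\Phi(X_u),$$
and minimality makes them disjoint.

The maximal clusters thus partition a set of volume $\lesssim i$ that contains $S^*\cap\mathcal T$. One of them, say $S$, has $\operatorname{vol}(S\cap\mathcal T)\gtrsim\eta'\operatorname{vol}(S)$.

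Delete its at most $K+2B$ boundary edges to obtain $H$. Each target keeps at least a $2B/(K+4B)\gtrsim1$ fraction of its degree. Summing the equation for $h^H$ over the non-isolated nodes of $S$ gives
$$\sum_{v\in S}\deg_H(v)h_v^H=\operatorname{vol}_H(S\cap\mathcal T).$$
Hence $\eta(H)\gtrsim\eta'$. ∎

*Proof of Theorem 3.* Suppose first that $\eta'm\lesssim A$. Lemma 5 gives
$$R(G')\lesssim A+\min\Big(\eta'\mu,\frac{m\nu}B\Big)\le A+\sqrt{\frac{\eta'm\,\mu\nu}B}\lesssim A+A\sqrt{\frac K{\alpha B}}\lesssim\frac A{\sqrt{\alpha C}}.$$

In case (a), $(\star)$ provides a pair graph using at most $K/2+1$ flips. The star attack on it brings the total to at most $K/2+B+3\le CK$. Hence $A\ge m/12\ge\eta'm/12$, and the displayed bound applies.

In case (b), if $\eta'<16\eta$, the star attack on $G$ gives $\eta'm\lesssim A$. If Lemma 6 applies, the star attack on $H$ gives the same conclusion with at most $K+6B+3\le CK$ flips.

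The only remaining possibility is $\eta'B<36\sqrt\alpha\,\nu$. Then (11) and (13) give
$$R(G')\lesssim A+\frac{\sqrt\alpha\,\mu\nu}B\lesssim A+\frac A{C\sqrt\alpha}\lesssim\frac A{\sqrt{\alpha C}}.$$

Apart from the search for bounded budgets, the algorithm solves polynomially many linear systems and minimum-cut problems. ∎

## VII. Feature-Space Attacks

Each node now has a nonzero rational feature vector. Two nodes are adjacent when their cosine similarity exceeds $\epsilon$. Edges may have unit weights or, as in [1], weights equal to the similarities. The proof covers both choices, with or without unit self-loops.

Since $\alpha\le R\le n$, doing nothing gives the ratio $n/\alpha$. This is almost the best possible.

**Theorem 4.** *Fix rational $\alpha\le1/2$, $\epsilon\in(0,1)$, $C\ge1$ and $\delta\in(0,1)$. When the dimension is part of the input, computing a $(C,n^{1-\delta})$-approximation in the feature space is NP-hard. This holds even with one target and a complete initial proximity graph.*

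*Proof.* We reduce from 3-SAT. Take a sufficiently large formula with $n_0$ variables and $m_0$ clauses, each on three distinct variables. Put $r=\lceil4/\epsilon\rceil(n_0+m_0)$.

Impose the following $J=2r+m_0$ linear constraints on a unit vector $u\in\mathbb R^r$:

- each of $\pm\sqrt r\,u_i$ is at most a threshold chosen in $(1,1+1/(30r))$;
- for each clause, minus the sum of its three signed coordinates of $\sqrt r\,u$ is at most a threshold chosen in $(1,5/2)$.

If all constraints hold, then $\|u\|=1$ forces $ru_i^2\ge0.9$ for every $i$. A clause falsified by the signs of $u$ would then give a value above $2.7$. Hence those signs satisfy the formula. Conversely, any sign vector extending a satisfying assignment, divided by $\sqrt r$, satisfies all constraints strictly.

*Construction.* Let the target have the unit feature vector $t=e_0$, orthogonal to $\mathbb R^r$. Call $z(u)=\epsilon t+\sqrt{1-\epsilon^2}\,u$ a *boundary point*.

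For a constraint with integer outward normal $v$, introduce a *blocker* $t+bv/\|v\|$ with $b>0$. Its similarity to $z(u)$ exceeds $\epsilon$ exactly when
$$\Big\langle u,\frac v{\|v\|}\Big\rangle>\frac\epsilon{\sqrt{1-\epsilon^2}}\cdot\frac{\sqrt{1+b^2}-1}b.$$
The right side extends smoothly to $b=0$, where it vanishes and has positive derivative. By bisection, we can choose $b=O(r^{-1/2})$, with $b/\|v\|$ rational and of polynomial bit length, so that the resulting threshold lies in the permitted interval.

Thus $z(u)$ is adjacent to a blocker exactly when $u$ violates its constraint. For large $r$, the target and all blockers are pairwise adjacent.

Set $K=J^p$ for a constant integer $p$. The data consist of the target and $\lceil2CK\rceil+2$ copies of every blocker. Hence $n=\Theta(J^{p+1})$.

*Satisfiable formula.* Extend a satisfying assignment by independent random signs $K$ times, and normalize to obtain $u_1,\dots,u_K$. By Hoeffding's inequality, a given pair has inner product at least $\epsilon/2$ with probability at most $e^{-\epsilon^2r/32}$. Since $K$ is polynomial in $r$, some outcome has all inner products below $\epsilon/2$.

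The points $z(u_i)$ then have similarity strictly below $\epsilon$ with one another and with all blockers. Perturb them slightly toward $t$, to rational positions, and move $K$ non-targets there. Each becomes a leaf of the target and steps to it with probability at least $\epsilon/2$. Therefore
$$\mathrm{OPT}_K\ge\alpha\beta\epsilon K/2.$$

*Unsatisfiable formula.* Every boundary point is adjacent to some blocker. Any unit vector adjacent to $t$ is a nonnegative combination of $t$ and a boundary point, with coefficients summing to at least 1. Since $t$ is adjacent to every blocker, that vector is also adjacent to some blocker.

After $CK$ moves, at least $K+2$ copies of every blocker remain in place. Thus the target and all its neighbors have weighted degree at least $\epsilon K$. Since $\mathbf 1^\top s\le1$,
$$R\le\alpha+n/(\epsilon K)=O(J).$$

The gap is $\Omega(J^{p-1})$, which exceeds $n^{1-\delta}$ when $p>2/\delta$ and the formula is large. ∎

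For unit weights, the initial graph in this reduction is just an $n$-node clique. An optimal graph-space attack on it therefore carries no information about the formula beyond its size.

## VIII. Conclusion

For undirected RWAD with uniform restart and $\alpha\le1/2$, we determined the approximability of the targets' total score up to constant factors, assuming SSEH. With budget factor $1\le C\le1/\alpha$, the ratio is $\Theta(1/\sqrt{\alpha C})$ whenever $(\star)$ holds or $C$ is bounded away from 1. The feature-space problem in unbounded dimension admits almost no nontrivial approximation unless P = NP.

Our ratios concern the final score. They do not apply to its increase or to the number of targets that cross a detection threshold, and we have not optimized the constants. For $C=1$ without $(\star)$, a gap remains between $\alpha^{-1/2}$ and $\alpha^{-1}$. Weighted graph-space attacks and the bipartite detector of [1] also remain open.
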